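\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{claimA}{Claim A}

\begin{document}

\title{diffGrad Revisited: Counterexamples and a Short Proof of a Corrected Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive variants of Stochastic Gradient Descent (SGD) are often justified by regret bounds. The diffGrad optimizer of Dubey et al.\ multiplies the Adam step by a friction coefficient computed from two consecutive gradients. Its main theorem asserts $O(\sqrt T)$ regret for convex losses with bounded gradients and bounded iterates. In this paper, that theorem is shown to be false, so it cannot be proved at its stated strength. For every choice of hyper-parameters, a one-dimensional problem is given on which the gradients and iterates are bounded and the regret grows linearly. A second problem shows that the friction coefficient can cause the failure by itself, even when the AMSGrad correction is applied. A corrected bound is then proved by expanding a single square. It contains one additional term, which measures the increases of the effective learning rate. It yields the published inequality, with the published constants, under explicit extra assumptions, and it yields $O(\sqrt T)$ regret for a one-line modification of diffGrad.
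\end{abstract}

\section{Introduction}

Deep neural networks are commonly trained by methods that give each parameter its own step size. AdaGrad \cite{adagrad} divides the step by the root of the accumulated squared gradients. Adam \cite{adam} uses exponential averages of the gradients and of their squares. The diffGrad method \cite{diffgrad} further damps the Adam step when the gradient changes little between two iterations. All three were analyzed in the online convex framework of Zinkevich \cite{zinkevich}, and the analysis of diffGrad follows that of Adam step by step.

The analysis of Adam is known to be incorrect. Reddi et al.\ \cite{reddi} showed that projected Adam has linear regret on periodic losses with one large gradient per period, and they proposed AMSGrad as a remedy. Recently, Heilman and Mohanty \cite{heilman} extended this failure to all decay rates by computing the drift over one period. Zhang et al.\ \cite{zhang} showed that unprojected Adam can diverge. However, these results do not settle the theorem of \cite{diffgrad}. That theorem concerns an unprojected method whose iterates are assumed to stay bounded. Moreover, the friction coefficient gives extra weight to an isolated large gradient, which works against the bias used in these examples.

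Other steps of the Adam analysis have also been examined. Bock et al.\ \cite{bock} could not verify its Lemma 10.4, and the conjecture they left in its place was refuted in \cite{akrout}. The proof in \cite{diffgrad} cites that lemma. Phuong and Phong \cite{phuong} found an error in the handling of the momentum schedule and repaired it for AMSGrad. Alacaoglu et al.\ \cite{alacaoglu} gave a shorter analysis of AMSGrad that allows constant momentum. Both repairs need a lemma comparing the first moment with the second, and hence a relation between the two decay rates.

This paper shows that the main theorem of \cite{diffgrad} is false and proves a replacement. We know of no earlier counterexample for diffGrad. The contributions are the following:
\begin{itemize}
\item For all hyper-parameters, we give a convex problem on which diffGrad starts at the optimum, converges to another point, and has linear regret.
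\item We give one fixed problem of period four on which diffGrad fails for every $\beta_2\ge0.9$. On the same problem, diffGrad with the AMSGrad correction fails for every $\beta_2$.
\item We prove a corrected bound by treating the momentum as a summable error in the gradient. No comparison of the two moments and no relation between their decay rates is needed.
\item We recover the published inequality under stated extra assumptions.
\end{itemize}

The periodic form of the examples is taken from \cite{reddi}, and the drift argument is close to that of \cite{heilman}. The upper bound uses the squared-distance argument of \cite{zinkevich} and the square-root summation familiar from \cite{adagrad}. Pairing a gradient error with the next iterate is standard for inexact gradient methods \cite{schmidt}. Terms that charge for changes of the effective learning rate appear in \cite{chen} and \cite{anon}. All steps are proved below.

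Section II fixes the notation and states the published claim. Section III presents the counterexamples, Section IV gives the corrected analysis, and Section V concludes. The proofs are in the Appendix.

\section{Preliminaries}

Let $f_1,f_2,\dots$ be convex functions on $\mathbb R^d$, and let $g_t$ be a gradient or subgradient of $f_t$ at the iterate $\theta_t$. Operations on vectors act on each coordinate, and $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. The regret with respect to a feasible set $\chi$ is
\begin{equation}
R(T)=\sum_{t=1}^T\bigl[f_t(\theta_t)-f_t(\theta^*)\bigr],\qquad
\theta^*\in\arg\min_{\theta\in\chi}\sum_{t=1}^Tf_t(\theta).
\end{equation}

The hyper-parameters are $\alpha>0$, $\epsilon\ge0$, $\beta_1,\beta_2\in[0,1)$ and $\lambda\in(0,1)$. As in the theorem of \cite{diffgrad}, the schedules are $\alpha_t=\alpha/\sqrt t$ and $\beta_{1,t}=\beta_1\lambda^{t-1}$. Starting from $g_0=m_0=v_0=0$, the moments are
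\begin{align}
m_t&=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t, & \hat m_t&=m_t/(1-\beta_1^t),\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2, & \hat v_t&=v_t/(1-\beta_2^t),
\end{align}
and the friction coefficient is
\begin{equation}
\xi_t=\frac1{1+e^{-|g_{t-1}-g_t|}}\in[\tfrac12,1).
\end{equation}
Put $q_t=\sqrt{\hat v_t}+\epsilon$. Each method in this paper has the form
\begin{equation}\label{update}
\theta_{t+1}=\theta_t-\frac{\alpha_t\hat m_t}{u_t},\qquad
u_t=\begin{cases}
q_t/\xi_t & \text{for diffGrad},\\
\max_{s\le t}q_s & \text{for AMSGrad},\\
(\max_{s\le t}q_s)/\xi_t & \text{for AMS-diffGrad},\\
\max_{s\le t}(q_s/\xi_s) & \text{for monotone diffGrad}.
\end{cases}
\end{equation}
The last two are the two natural ways to add a running maximum to diffGrad. If $\epsilon=0$, we assume $u_t>0$, so that the update is defined.

Two elementary facts will be used. Fix a coordinate and suppose that $|g_s|\le M$ for $s\le t$. First, $\hat v_t$ is a convex combination of $g_1^2,\dots,g_t^2$ in which $g_t^2$ has weight at least $1-\beta_2$. Hence, for all four methods,
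\begin{equation}\label{ubounds}
\sqrt{1-\beta_2}\,|g_t|\le\sqrt{\hat v_t}\le u_t\le2(M+\epsilon).
\end{equation}
Second, $|m_{t-1}|\le M$ by induction, and
\[
(1-\beta_1^t)(\hat m_t-g_t)=\beta_{1,t}m_{t-1}+(\beta_1^t-\beta_{1,t})g_t .
\]
With $\rho=\max\{\lambda,\beta_1\}<1$, both $\beta_{1,t}$ and $\beta_1^t$ lie in $[0,\beta_1\rho^{t-1}]$. Therefore
\begin{equation}\label{error}
|g_t-\hat m_t|\le\frac{2\beta_1M}{1-\beta_1}\,\rho^{t-1}.
\end{equation}

The main theorem of \cite{diffgrad} (Theorem 1 there) makes the following assertion.

\begin{claimA}
Let $\gamma=\beta_1^2/\sqrt{\beta_2}<1$. Suppose that the gradients of all $f_t$ are bounded on $\mathbb R^d$ by $G$ in $\ell_2$ and by $G_\infty$ in $\ell_\infty$. Suppose also that the diffGrad iterates $\theta_1,\dots,\theta_T$ have diameter at most $D$ in $\ell_2$ and at most $D_\infty$ in $\ell_\infty$. Then $R(T)\le B(T)$, where
\begin{equation}\label{B}
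\begin{split}
B(T)={}&\frac{D^2}{2\alpha(1-\beta_1)}\sum_{i=1}^d(1+e^{-|g_{1,i}|})\sqrt{T\hat v_{T,i}}\\
&+\frac{\alpha(1+\beta_1)G_\infty}{(1-\beta_1)\sqrt{1-\beta_2}\,(1-\gamma)^2}\sum_{i=1}^d\|g_{1:T,i}\|_2
+\frac{d\,D_\infty^2G_\infty\sqrt{1-\beta_2}}{2\alpha(1-\beta_1)(1-\lambda)^2}.
\end{split}
\end{equation}
\end{claimA}

Since $\hat v_{T,i}\le G_\infty^2$ and $\|g_{1:T,i}\|_2\le G_\infty\sqrt T$, we have $B(T)=O(\sqrt T)$ on every bounded run. Corollary 1 of \cite{diffgrad} concludes that $R(T)/T\to0$.

\section{Proposed Counterexamples}

Let $d=1$. We use two periodic sequences of convex losses. The first has an even period $n$, chosen so large that
\begin{equation}\label{n}
n^2\beta_2^{n/2}\le3\qquad\text{and}\qquad n\ge4(2+\epsilon)\Bigl(1+\frac1{\sqrt{1-\beta_2}}\Bigr).
\end{equation}
It is defined as
\begin{equation}\tag{P1}
f_t(\theta)=\begin{cases}n|\theta|,& t\equiv1\pmod n,\\ |\theta-1|,&\text{otherwise}.\end{cases}
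\end{equation}
The second has period $n=4$ and does not depend on any hyper-parameter:
\begin{equation}\tag{P2}
f_t(\theta)=\begin{cases}5|\theta-1|,& t\equiv1\pmod 4,\\ 2|\theta|,&\text{otherwise}.\end{cases}
\end{equation}
At a kink, $g_t$ is the right derivative. In both problems the sum over one period is
\[
\Phi(\theta)=(k+1)|\theta|+k|\theta-1|,
\]
with $k=n-1$ for (P1) and $k=5$ for (P2). Its unique minimizer is $0$, and $\Phi(1)-\Phi(0)=1$.

\begin{theorem}\label{negative}
Let $\alpha>0$, $\epsilon\ge0$, $\beta_1,\beta_2\in[0,1)$ and $\lambda\in(0,1)$ be arbitrary. Let $\theta_1=0$, and let $\chi\subseteq\mathbb R$ be any closed set containing $0$. Then
\[
\theta_t\to1\qquad\text{and}\qquad\frac{R(T)}T\to\frac1n
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] diffGrad on (P1);
\item[(b)] diffGrad on (P2), provided that $\beta_2\ge0.9$;
\item[(c)] AMS-diffGrad on (P2).
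\end{enumerate}
\end{theorem}

The gradients are bounded on all of $\mathbb R$, and the iterates are bounded because they converge. Thus the hypotheses of Claim A hold with constants independent of $T$, while $R(T)>B(T)$ for all large $T$. \emph{Theorem 1 and Corollary 1 of \cite{diffgrad} are therefore false for every admissible choice of hyper-parameters.}

Note that the failure does not come from a distant comparator, since $\theta^*=0=\theta_1$ whenever $n$ divides $T$. It does not come from the kinks either. Record the numbers $g_t$ of the run, replace $f_t$ by the linear loss $\theta\mapsto g_t\theta$, and let $\chi$ be a compact interval containing all the iterates. The run is unchanged. By convexity, the new regret is at least
\[
\sum_{t\le T}g_t\theta_t\ge\sum_{t\le T}[f_t(\theta_t)-f_t(0)]=T/n+o(T).
\]

The two problems fail for opposite reasons. In (P1), as in \cite{reddi}, the second moment gives the rare gradient too little weight. In (P2), the friction gives it too much. For iterates in $(0,1)$, the gradients in one period are $(-5,2,2,2)$, with sum $+1$. The friction coefficients are close to $(1,1,\frac12,\frac12)$, which makes the weighted sum close to $-1$.

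\section{Convergence Analysis}

Let $w_{t,i}=u_{t,i}/\alpha_t$ be the inverse of the effective learning rate. The proof in \cite{diffgrad} arrives at the sum $\sum_t(w_{t,i}-w_{t-1,i})(\theta_{t,i}-\theta_i^*)^2$, replaces each square by $D^2$, and telescopes. This step needs $w_{t,i}\ge w_{t-1,i}$, the condition identified for Adam in \cite{reddi}. We measure its violation by
\begin{equation}
V_T=\sum_{i=1}^d\sum_{t=2}^T(w_{t-1,i}-w_{t,i})_+,\qquad(a)_+=\max\{a,0\}.
\end{equation}

That proof also uses a bound on the distance from the iterates to $\theta^*$, which we state as a hypothesis. Such a bound is necessary: for $f_1(\theta)=\theta$, $\theta_1=0$ and $\chi=[-L,L]$, the regret $R(1)=L$ is arbitrarily large.

\begin{theorem}\label{positive}
Run any of the methods in \eqref{update} on convex losses, and suppose that $\|\theta_t-\theta^*\|_\infty\le D_\infty$ for $t\le T$. Put
\[
M_i=\max_{t\le T}|g_{t,i}|,\qquad H_i=\sum_{t=1}^T\frac{|g_{t,i}|}{2\sqrt t}.
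\]
Then
\begin{equation}\label{main}
R(T)\le\frac{D_\infty^2}2\Bigl(\sum_{i=1}^dw_{T,i}+V_T\Bigr)
+\frac{\alpha}{\sqrt{1-\beta_2}}\sum_{i=1}^dH_i
+\frac{2\beta_1D_\infty}{(1-\beta_1)(1-\rho)}\sum_{i=1}^dM_i .
\end{equation}
If each $u_{t,i}$ is nondecreasing in $t$, then $V_T=0$, and \eqref{main} also holds with $\|g_{1:T,i}\|_2$ in place of $H_i$.
\end{theorem}

Note that the condition $\gamma<1$ is not required. The proof is short because it uses the setting of Claim A, namely decaying momentum and no projection. It does not replace the analysis of \cite{alacaoglu}, which covers constant momentum and projections.

If $\|g_t\|_\infty\le G_\infty$, then $H_i\le G_\infty\sqrt T$, and \eqref{ubounds} gives $w_{T,i}\le2(G_\infty+\epsilon)\sqrt T/\alpha$. Substituting these in \eqref{main} gives the following rate.

\begin{corollary}\label{rate}
Under the hypotheses of Theorem \ref{positive}, with $\|g_t\|_\infty\le G_\infty$,
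\[
R(T)\le d\Bigl(\frac{D_\infty^2(G_\infty+\epsilon)}\alpha+\frac{\alpha G_\infty}{\sqrt{1-\beta_2}}\Bigr)\sqrt T
+\frac{2d\beta_1D_\infty G_\infty}{(1-\beta_1)(1-\rho)}+\frac{D_\infty^2}2V_T .
\]
If $D_\infty$ and $G_\infty$ do not depend on $T$, then $R(T)\le O(\sqrt T)$ for monotone diffGrad and for AMSGrad, and $R(T)\le O(\sqrt T+V_T)$ for diffGrad.
\end{corollary}

By Theorem \ref{negative}, the term $V_T$ cannot be dropped, or replaced by any term that is $o(T)$ on all bounded runs.

The corollary also isolates the effect of the friction. Run AMSGrad on (P2) with $\chi=\mathbb R$. Its steps tend to zero, and by \eqref{error} they eventually point toward $[0,1]$ whenever the iterate is outside that interval. The iterates are thus bounded and $\theta^*\in[0,1]$, so the regret is at most $O(\sqrt T)$. AMS-diffGrad differs only by the factor $\xi_t$ and has regret $T/4+o(T)$.

Finally, the published constants can be recovered for the unmodified method.

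\begin{corollary}\label{printed}
Assume the hypotheses of Claim A. As in the proof in \cite{diffgrad}, take $\epsilon=0$, and let $D$ and $D_\infty$ also bound the distances from the iterates to $\theta^*$. Suppose in addition that $\frac12\le\beta_1\le\lambda$ and $G_\infty\ge1$.
\begin{enumerate}
\item[(a)] If $1+\ln T\le4G_\infty^2/(1-\gamma)^4$, then $R(T)\le B(T)+\frac12D_\infty^2V_T$.
\item[(b)] If each $\sqrt{\hat v_{t,i}}/\xi_{t,i}$ is nondecreasing in $t$, then $R(T)\le B(T)$, with no restriction on $T$.
\end{enumerate}
\end{corollary}

For the usual values $\beta_1=0.9$ and $\beta_2=0.999$, we have $1-\gamma<0.19$, so part (a) covers all $T\le e^{3000}$. The hypothesis of part (b) is restrictive, since diffGrad does nothing to enforce it.

\section{Conclusion}

In this paper, the regret theorem of diffGrad is shown to be false. Bounded gradients and bounded iterates do not prevent linear regret, and the friction coefficient is a source of bias that the AMSGrad maximum does not remove. A corrected bound, which charges for increases of the effective learning rate, has a short and direct proof. The $O(\sqrt T)$ rate is restored when the running maximum includes the friction coefficient, although the step size can then no longer recover after a period of slowly changing gradients. These results concern the schedules of the published theorem. They do not bear on the image classification experiments of \cite{diffgrad}.

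\section*{Appendix}

\subsection{Non-Convergence Proof}

\begin{proof}[Proof of Theorem \ref{negative}]
In every case $1\le|g_t|\le G$, with $G=n$ for (P1) and $G=5$ for (P2). Hence $1\le\hat v_t\le G^2$ and $1\le u_t\le2(G+\epsilon)$. For a period starting at $t\equiv1\pmod n$, put
\[
S_t=\sum_{j=0}^{n-1}\frac{g_{t+j}}{u_{t+j}}.
\]
We first show that there is a $c>0$ such that, for all large $t\equiv1\pmod n$,
\begin{equation}\label{drift}
\begin{aligned}
S_t&\ge c&&\text{if }\theta_t,\dots,\theta_{t+n-1}>1,\\
S_t&\le-c&&\text{if }\theta_t,\dots,\theta_{t+n-1}<1 .
\end{aligned}
\end{equation}
The first line holds because all gradients to the right of $1$ are at least $1$. For the second line, suppose that the whole period lies to the left of $1$.

\emph{Case (a).} By \eqref{ubounds}, the first term of $S_t$ is at most $1/\sqrt{1-\beta_2}$. The other gradients equal $-1$, so for $1\le j<n$,
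\[
\hat v_{t+j}=\frac{\beta_2^jv_t+(1-\beta_2^j)}{1-\beta_2^{t+j}}\le\beta_2^j\hat v_t+1\le\beta_2^jn^2+1 .
\]
For the $n/2$ indices $j\ge n/2$, condition \eqref{n} gives $\hat v_{t+j}\le4$, and hence $u_{t+j}\le2(2+\epsilon)$. Dropping the remaining negative terms and using \eqref{n} again, we get
\[
S_t\le\frac1{\sqrt{1-\beta_2}}-\frac n{4(2+\epsilon)}\le-1 .
\]

\emph{Cases (b) and (c).} Let $t>1$. Then $g_t=-5$, and $g_{t-1},g_{t+1},g_{t+2},g_{t+3}\in\{-2,2\}$. Since $|g_{t-1}-g_t|\ge3$,
\[
\xi_tg_t\le-\frac5{1+e^{-3}}<-4.76 .
\]
The positive numbers among $\xi_{t+j}g_{t+j}$, $j=1,2,3$, have sum at most $4$. This is clear if at most two are positive. If all three are positive, then $\xi_{t+2}=\xi_{t+3}=\frac12$, and the sum is at most $2+1+1$.

In case (c), $\hat v_1=25\ge\hat v_s$ for all $s$. Thus $u_s=(5+\epsilon)/\xi_s$, and $S_t\le-0.76/(5+\epsilon)$.

In case (b), $\hat v_{t+j}\ge v_{t+j}\ge\beta_2^3(1-\beta_2^t)\hat v_t$ for $j=1,2,3$, and $\beta_2^3\ge0.729>0.85^2$. Hence $q_{t+j}\ge0.85\,q_t$ for large $t$. Since $q_t\le5+\epsilon$,
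\[
S_t\le\frac{-4.76+4/0.85}{q_t}\le-\frac{0.05}{5+\epsilon}.
\]
This proves \eqref{drift}.

\emph{Convergence of the iterates.} Each step has size $O(\alpha_t)$. By \eqref{error} we have $\hat m_t-g_t\to0$, and $\alpha_{t+j}/\alpha_t\to1$ for fixed $j$. Therefore
\[
\theta_{t+n}-\theta_t=-\alpha_t\bigl(S_t+o(1)\bigr).
\]
Fix $\delta>0$. Consider only $t\equiv1\pmod n$ so large that \eqref{drift} holds, the $o(1)$ term is at most $c/2$ in absolute value, and the total movement in a period is less than $\delta$. If $|\theta_t-1|\ge\delta$, the whole period stays on one side of $1$, and so
\[
|\theta_{t+n}-1|\le|\theta_t-1|-c\alpha_t/2 .
\]
If $|\theta_t-1|<\delta$, then $|\theta_{t+n}-1|<2\delta$. The sum of $\alpha_t$ over these $t$ diverges, so the second alternative occurs at some time. From then on, every period starts within $2\delta$ of $1$, and every iterate is within $3\delta$ of $1$. Thus $\theta_t\to1$.

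\emph{Regret.} The losses are $G$-Lipschitz, so $\sum_{t\le T}f_t(\theta_t)=T\Phi(1)/n+o(T)$. They are also nonnegative, so
\[
\lfloor T/n\rfloor\,\Phi(0)\le\min_{\theta\in\chi}\sum_{t\le T}f_t(\theta)\le\sum_{t\le T}f_t(0)\le\lceil T/n\rceil\,\Phi(0).
\]
It follows that $R(T)/T\to(\Phi(1)-\Phi(0))/n=1/n$.
\end{proof}

\subsection{Convergence Proof}

\begin{proof}[Proof of Theorem \ref{positive}]
By convexity, $R(T)\le\sum_i\sum_tg_{t,i}(\theta_{t,i}-\theta_i^*)$. Fix a coordinate and drop its index. Put $x_t=\theta_t-\theta^*$ and $e_t=g_t-\hat m_t$ for $t\le T$, and set $x_{T+1}=0$ and $w_0=0$.

For $t<T$, the update \eqref{update} reads $x_t-g_t/w_t=x_{t+1}-e_t/w_t$. Squaring gives
\[
(x_t-g_t/w_t)^2\ge x_{t+1}^2-2e_tx_{t+1}/w_t .
\]
This also holds for $t=T$, where the right side is zero. Rearranging,
\begin{equation}\label{onestep}
g_tx_t\le\frac{w_t}2(x_t^2-x_{t+1}^2)+\frac{g_t^2}{2w_t}+e_tx_{t+1}.
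\end{equation}
We sum the three terms over $t\le T$. Summation by parts, \eqref{ubounds} and \eqref{error} give, respectively,
\begin{align*}
\sum_tw_t(x_t^2-x_{t+1}^2)&=\sum_t(w_t-w_{t-1})x_t^2\le D_\infty^2\sum_t(w_t-w_{t-1})_+
=D_\infty^2\Bigl(w_T+\sum_{t\ge2}(w_{t-1}-w_t)_+\Bigr),\\
\sum_t\frac{g_t^2}{2w_t}&=\sum_t\frac{\alpha g_t^2}{2\sqrt t\,u_t}\le\frac{\alpha H}{\sqrt{1-\beta_2}},\\
\sum_te_tx_{t+1}&\le D_\infty\sum_t|e_t|\le\frac{2\beta_1D_\infty M}{(1-\beta_1)(1-\rho)} .
\end{align*}
Adding over the coordinates proves \eqref{main}.

Now let $u_t$ be nondecreasing. Then so is $w_t$, and $V_T=0$. Put $Q_t=\sum_{s\le t}g_s^2$. By \eqref{ubounds}, $tu_t^2\ge\sum_{s\le t}u_s^2\ge(1-\beta_2)Q_t$. Hence, whenever $g_t\ne0$,
\[
\frac{g_t^2}{2w_t}\le\frac\alpha{\sqrt{1-\beta_2}}\cdot\frac{Q_t-Q_{t-1}}{2\sqrt{Q_t}}
\le\frac\alpha{\sqrt{1-\beta_2}}\bigl(\sqrt{Q_t}-\sqrt{Q_{t-1}}\bigr).
\]
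When $g_t=0$, both ends of this inequality vanish. The sum telescopes to $\alpha\|g_{1:T}\|_2/\sqrt{1-\beta_2}$, as required.
\end{proof}

\subsection{Comparison with the Published Constants}

\begin{proof}[Proof of Corollary \ref{printed}]
Apply Theorem \ref{positive} with the distance bound $\min\{D,D_\infty\}$, and note that $\rho=\lambda$. Since $1/\xi_{T,i}\le2\le1/(1-\beta_1)$,
\[
\frac{D^2}2w_{T,i}\le\frac{D^2}{2\alpha(1-\beta_1)}\sqrt{T\hat v_{T,i}},
\]
which is covered by the first term of \eqref{B}.

Put $a=\alpha/\sqrt{1-\beta_2}$ and $\kappa=G_\infty/(1-\gamma)^2\ge1$. The coefficient of $\|g_{1:T,i}\|_2$ in \eqref{B} equals
\[
a\kappa+\frac{2\beta_1a\kappa}{1-\beta_1}.
\]
In case (a), the Cauchy--Schwarz inequality gives $H_i\le\frac12\sqrt{1+\ln T}\,\|g_{1:T,i}\|_2\le\kappa\|g_{1:T,i}\|_2$. In case (b), $V_T=0$ and $H_i$ is replaced by $\|g_{1:T,i}\|_2$. In both cases, the part $a\kappa$ covers the second term of \eqref{main}.

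Both $\|g_{1:T,i}\|_2$ and $G_\infty$ are at least $M_i$. The unused part of \eqref{B} in coordinate $i$ is therefore at least
\[
\frac{M_i}{1-\beta_1}\Bigl(2\beta_1a+\frac{D_\infty^2}{2a(1-\lambda)^2}\Bigr)
\ge\frac{2\sqrt{\beta_1}\,D_\infty M_i}{(1-\beta_1)(1-\lambda)},
\]
by the inequality of arithmetic and geometric means. Since $\sqrt{\beta_1}\ge\beta_1$, this covers the third term of \eqref{main}. What remains of \eqref{main} is at most $\frac12D_\infty^2V_T$, which proves both parts.
\end{proof}

\end{document}
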